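# Scale spaces for asymmetric kernels: a converse to Silverman's theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks which kernels share the property of the normal kernel that more smoothing never adds a peak to a density estimate. We consider smooth kernels on an interval that satisfy a rank condition and mild finiteness and tail conditions. The property holds for every sample if and only if the weight function of the density derivative estimator solves a parabolic equation whose diffusion coefficient vanishes, and whose drift does not point outwards, at each boundary. Neither translation invariance nor a semigroup law is assumed. The gamma and beta kernels lack the property, and they fail with probability tending to one when the density is bounded and is positive and Hölder-continuous at the origin. Among nonnegative, concentrating kernels whose first three moments are polynomials of the corresponding degrees, the only scale-equivariant solutions on $\mathbb R_+$ are the noncentral gamma kernels. On $[0,1]$, the only such solution that treats the design point and the observation interchangeably is, up to trivial modifications, the Wright–Fisher kernel. In two or more dimensions, no smooth kernel that estimates derivatives up to order three without asymptotic bias has a finite, nonincreasing number of peaks for every sample.

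**KEYWORDS** Beta kernel; density derivative estimation; gamma kernel; number of modes; scale space

## 1. Introduction

The purpose of this paper is to find the kernels for which the peaks of a density estimate can only disappear as the amount of smoothing grows. Our main concern is with variables such as incomes, losses and shares, whose supports have a boundary. For such data the gamma and beta kernels of Chen (2000, 1999) are standard choices.

Let $K(x,b;\cdot)$ be a kernel with design point $x$ and smoothing parameter $b$. The kernel density estimator ('KDE') and the kernel density derivative estimator ('KDDE') are

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK(x,b;X_i),\qquad \hat f_b^{(1)}(x)=\frac1n\sum_{i=1}^nW(x,b;X_i),\tag{1}$$

where $W=\partial_xK$ is the weight function. Funke and Hirukawa (2024) expand the bias and variance of the gamma and beta KDDEs and use their sign changes to locate peaks and valleys. Related risk calculations appear in Dobrovidov and Markovich (2014) and, for the KDE, in Ouimet (2026). Because the detected features depend on $b$, Funke and Hirukawa (2024, Section 4) call for a scale-space analysis in the manner of the SiZer map of Chaudhuri and Marron (1999, 2000).

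On the real line, that analysis rests on a theorem of Silverman (1981): with the normal kernel, the number of peaks is nonincreasing in the bandwidth for every sample. This property is known as *causality*. It also underlies the critical bandwidth test for multimodality.

Earlier converse results concern more structured smoothers. Babaud et al. (1986) and Yuille and Poggio (1986) single out the normal kernel among convolution filters, and Hall et al. (2004) describe how compactly supported convolution kernels fail. Huckemann et al. (2016) single out the wrapped normal kernel among symmetric, strongly Lipschitz convolution semigroups on the circle. Fusco and Verduyn Lunel (1997) study a related converse for linear semigroups. Asymmetric kernels are in general neither convolutions nor semigroups, and their supports have boundaries through which peaks may enter. The reflected normal kernel is causal (Botev et al. 2010, Remark 1), but it estimates the slope at a boundary as zero whatever the data.

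The paper makes three contributions.

First, Theorem 2.1 gives a necessary and sufficient condition for causality, under the regularity conditions of Section 2.2. The weight function must solve a diffusion equation that degenerates at each boundary. A diffusion coefficient that dies out at the boundary, which is the characteristic behaviour of asymmetric kernels, is therefore forced by causality.

Second, Section 3 shows that the gamma and beta kernels are not causal and identifies their replacements. Under moment and symmetry conditions, the replacements are essentially unique. One of them has the same leading bias and variance as the gamma KDDE at fixed interior points.

Third, Theorem 4.1 shows that causality is a univariate phenomenon. The multivariate normal kernel is known to create peaks, and Lindeberg (1994) discusses the obstruction for convolution filters. We prove that no smooth, asymptotically unbiased kernel avoids it, however its shape varies with the design point.

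Section 2 states the characterisation, Section 3 treats $\mathbb R_+$ and $[0,1]$, and Section 4 treats multivariate kernels. Section 5 concludes, and the Appendix contains all proofs.

Throughout, $\mathbb R_+=[0,\infty)$, $\Gamma$ is the gamma function, and $T_b\phi(x)=\int K(x,b;u)\phi(u)\,du$. A *combination* of functions indexed by $u$ is a finite linear combination with real coefficients of either sign. The letters $C$ and $c$ denote constants that may change from line to line.

## 2. Estimators and their scale-space properties

### 2.1. The estimators

Let $I$ be an interval with nonempty interior $I^\circ$. An endpoint that belongs to $I$ is a *boundary*. Any other end, finite or infinite, is *open*. A kernel is a real function on $I\times(0,\infty)\times I^\circ$ such that

$$\int K(x,b;u)\,du=1\quad\text{for all }(x,b).\tag{2}$$

It need not be nonnegative. A sample is any finite list of points of $I^\circ$.

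The number of peaks $N(g)$ of a continuously differentiable function $g$ is the supremum of the integers $m\ge0$ for which there are points $x_1<y_1<\dots<x_m<y_m$ with

$$g'(x_j)>0>g'(y_j),\qquad j=1,\dots,m.\tag{3}$$

A maximum at a boundary is thus not counted. The kernel is *causal* if $b\mapsto N(\hat f_b)$ is nonincreasing for every sample.

Our leading examples are the gamma kernel on $\mathbb R_+$ and the beta kernel on $[0,1]$:

$$K_G(x,b;u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad K_B(x,b;u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},$$

where $B(\cdot,\cdot)$ is the beta function.

### 2.2. Regularity conditions

**Assumption 2.1:** The partial derivatives of $K$ in $(x,b)$ of order at most three exist (one-sidedly at a boundary) and are continuous in $(x,b,u)$. For $(x,b)$ in any compact set, they are dominated by an integrable function of $u$.

**Assumption 2.2:** For each $(x,b)\in I\times(0,\infty)$, the functions $W$, $\partial_xW$ and $\partial_x^2W$ of $u$ are linearly independent.

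**Assumption 2.3:** $N(\hat f_b)<\infty$ for every sample and every $b$. If the right (left) end of $I$ is open, then for each $u$ and each compact set of values of $b$, we have $W<0$ ($W>0$) for all $x$ close enough to that end.

Assumption 2.1 permits differentiation of (2), so that $\int W\,du=0$. Assumption 2.2 is a rank condition: no linear relation among the first three derivative estimates holds for all data. It excludes the reflected normal kernel, for which $W=0$ at a boundary. The first part of Assumption 2.3 follows from the second whenever $K$ is analytic in $x$ on a neighbourhood of $I$.

Both leading examples satisfy all three assumptions. In particular, $W/K$, $\partial_xW/K$ and $\partial_x^2W/K$ are polynomials of exact degrees one, two and three in $\log u$ for $K_G$, and in $\log\{u/(1-u)\}$ for $K_B$. Both kernels are analytic in $x$, and $\partial_x\log K_G\to-\infty$ as $x\to\infty$.

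### 2.3. Characterisation of causal kernels

**Theorem 2.1:** *Under Assumptions 2.1–2.3, the following statements are equivalent.*

*(i) The kernel is causal.*

*(ii) For every $n$, the map $b\mapsto N(\hat f_b)$ is nonincreasing for Lebesgue-almost every sample of size $n$.*

*(iii) There are continuous functions $\alpha\ge0$, $\beta$ and $\gamma$ of $(x,b)\in I\times(0,\infty)$ such that, for all $u$,*

$$\partial_bW=\alpha\,\partial_x^2W+\beta\,\partial_xW+\gamma W,\tag{4}$$

*and*

$$\alpha=0,\ \beta\ge0\ \text{ at a left boundary},\qquad \alpha=0,\ \beta\le0\ \text{ at a right boundary}.\tag{5}$$

We outline the proof before turning to examples. That (iii) implies (i) is a version of Sturm's theorem, which we prove by the classical maximum principle argument (see Matano 1982). For the converse, the idea of reading a diffusion equation off the points where two zeros meet comes from Koenderink (1984) and Yuille and Poggio (1986). They work with arbitrary signals, whereas a sample gives equal positive weights to finitely many points. Our key observation is that (2) lets samples imitate every signed combination of weight functions. We then show that a locally created peak always raises the total count, and we apply the same reasoning at a boundary to obtain (5).

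Two examples illustrate the role of (5). Let $\varphi_b$ be the $N(0,b)$ density. The log-normal kernel $u^{-1}\varphi_b(\log x-\log u)$ on $(0,\infty)$ satisfies (4) with $\alpha=x^2/2$. It is causal, although its KDE always tends to zero at the origin. The truncated normal kernel $\varphi_b(x-u)/\int_0^\infty\varphi_b(x-v)\,dv$ on $\mathbb R_+$ satisfies (4) with $\alpha=1/2$. It violates (5) and is not causal.

## 3. Kernels on $\mathbb R_+$ and $[0,1]$

### 3.1. The gamma and beta kernels

**Theorem 3.1:**

*(i) Neither $K_G$ nor $K_B$ is causal.*

*(ii) Let $b_1,\dots,b_J>0$ be such that $1/b_j-1/b_k$ is not an integer for $j\ne k$. For any nonnegative integers $N_1,\dots,N_J$, there is a sample whose beta KDE satisfies $N(\hat f_{b_j})=N_j$ for all $j$.*

*(iii) Let the sample be i.i.d. from a bounded density $f$ on $I$ with $f(0)>0$ and $|f(u)-f(0)|\le Cu^\varsigma$ for some $\varsigma\in(0,1]$. For either kernel, the probability that $b\mapsto N(\hat f_b)$ is nonincreasing tends to zero as $n\to\infty$.*

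By (ii), the peak counts of the beta KDE at almost any finite set of resolutions obey no constraint at all. By (iii), failure is not confined to specially constructed samples. The peaks produced in the proof of (iii) lie within $O(b)$ of the origin. When $\varsigma=1$, the proof also shows that they arise with probability bounded away from zero at $b\asymp n^{-2/5}$, the usual order for density estimation.

### 3.2. Causal replacements

Theorem 2.1 allows many kernels. To select among them, we retain the following features of $K_G$ and $K_B$.

**Assumption 3.1:** The kernel is nonnegative. For each $x\in I^\circ$, the law with density $K(x,b;\cdot)$ converges weakly to the point mass at $x$ as $b\to0$. The dominating functions in Assumption 2.1 can be chosen with finite third moments. For $j=1,2,3$, the moment $m_j(x,b)=\int u^jK(x,b;u)\,du$ is a polynomial in $x$ of exact degree $j$.

The moment condition implies Assumption 2.2, as is seen by integrating a linear relation against $u$, $u^2$ and $u^3$ in turn.

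#### 3.2.1. Case #1: support on $\mathbb R_+$

Call $K$ *scale-equivariant* if $K(\lambda x,\lambda b;\lambda u)=\lambda^{-1}K(x,b;u)$ for all $\lambda>0$. This means that the analysis does not depend on the unit of measurement, and it holds for $K_G$. For $\nu>0$, define the noncentral gamma kernel

$$K_\nu(x,b;u)=\sum_{k=0}^\infty\frac{e^{-x/b}(x/b)^k}{k!}\cdot\frac{u^{k+\nu-1}e^{-u/b}}{b^{k+\nu}\Gamma(k+\nu)}.\tag{6}$$

This is the transition density of the square-root diffusion of Feller (1951). For $\nu=1$ it is also the kernel of an approximation operator of Mazhar and Totik (1985).

**Theorem 3.2:** *Let $I=\mathbb R_+$. The causal, scale-equivariant kernels satisfying Assumptions 2.1–2.3 and 3.1 are exactly*

$$K(x,b;u)=K_\nu(x,\sigma b;u),\qquad \nu,\sigma>0.$$

*The resulting KDE integrates to one for every sample if and only if $\nu=1$.*

Thus, up to the unit of $b$, exactly one kernel in this class is causal and always returns a probability density. Its KDE at $x$ is the average of the gamma KDE at the points $0,b,2b,\dots$ under Poisson weights with mean $x/b$.

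**Proposition 3.1:** *Let the sample be i.i.d. from a bounded density $f$ on $\mathbb R_+$ with a bounded, continuous third derivative. Fix $x>0$ and $\nu>1/2$. As $b\to0$, the KDDE based on $K_\nu(x,b/2;\cdot)$ satisfies*

$$E\{\hat f^{(1)}_b(x)\}=f^{(1)}(x)+\frac b2\{(\nu+1)f^{(2)}(x)+xf^{(3)}(x)\}+o(b),$$

$$\mathrm{Var}\{\hat f^{(1)}_b(x)\}=\frac{f(x)+o(1)}{4\sqrt\pi\,x^{3/2}\,nb^{3/2}}.$$

For $\nu=2$, these are the interior expansions that Funke and Hirukawa (2024, Theorem 2.1) obtain for the gamma KDDE. To this order, causality costs nothing at a fixed interior point.

#### 3.2.2. Case #2: support on $[0,1]$

Scale equivariance has no meaning here. Instead, call $K$ *reciprocal* if $K(x,b;u)=K(u,b;x)$ for $x,u\in I^\circ$. By (2), a reciprocal kernel gives a KDE that integrates to one. The normal kernel and $K_1$ are reciprocal, whereas $K_B$ is not.

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\mathcal L\phi_j=-j(j+1)\phi_j$, where $\mathcal Lg=\{x(1-x)g'\}'$. The Wright–Fisher diffusion with generator $\mathcal L$ has transition density

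$$K_{WF}(x,b;u)=\sum_{j=0}^\infty e^{-j(j+1)b}\phi_j(x)\phi_j(u);$$

see Karlin and Taylor (1981, Chapter 15).

**Theorem 3.3:** *Let $I=[0,1]$. The kernel $K_{WF}$ is causal and reciprocal, and it satisfies Assumptions 2.1–2.3 and 3.1. Any reciprocal kernel satisfying these assumptions is causal if and only if*

$$K(x,b;u)=1+\rho(b)\{K_{WF}(x,\tau(b);u)-1\}\tag{7}$$

*for a positive function $\rho$ and a positive nondecreasing function $\tau$.*

The function $\tau$ only relabels the smoothing parameter, and $\rho$ moves no peak or valley. The map of peaks and valleys across resolutions is therefore unique within this class.

## 4. Multivariate kernels

Let $D\subseteq\mathbb R^d$ be a nonempty open set. Define kernels, samples and KDEs as before, with $D$ in place of both $I$ and $I^\circ$.

**Theorem 4.1:** *Let $d\ge2$, and let $K$ satisfy (2) and Assumption 2.1. Suppose that for every $\phi\in C_c^\infty(D)$, the function $T_b\phi$ and its derivatives up to order three converge locally uniformly to those of $\phi$ as $b\to0$. Then, for some $n$, there is a nonempty open set of samples in $D^n$ for each of which the number of local maxima of $\hat f_b$ fails to be a finite, nonincreasing function of $b$.*

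The convergence condition says that the estimators of a smooth, compactly supported density and of its first three derivatives are asymptotically unbiased. No condition is placed on the shape of the domain, and the kernel may be negative, anisotropic and different at every design point.

## 5. Conclusion

Under smoothness, rank and tail conditions, a univariate kernel is causal exactly when its weight function solves (4) subject to (5). The gamma and beta kernels do not qualify. Within the classes of Section 3.2, the noncentral gamma and Wright–Fisher kernels take the place that the normal kernel holds on the real line. Under the conditions of Theorem 4.1, no kernel does so in higher dimensions.

These results identify the kernels on which a causal SiZer map for bounded or nonnegative data can be built. We have not derived simultaneous critical values for such a map, or the limit law of the associated critical smoothing parameter.

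## Appendix

### A.1. A list of useful results

For a rectangle $Q=[p,q]\times[b_1,b_2]$, call the side $b=b_1$ the bottom and the side $b=b_2$ the top. We use two open subsets of $C(Q)$, each closed under multiplication by positive constants.

- $\mathcal O_1(Q)$ consists of the functions that are positive on the bottom and on both vertical sides, and negative somewhere on the top.
- $\mathcal O_2(Q)$ consists of the functions that are negative on the bottom and on the right side, and positive somewhere on the top.

#### A.1.1. Lemma A.1

*Let $U\subseteq\mathbb R^d$ be open and let $E$ be a real Banach space. Let $w:U\to E$ be continuous, with $\int\|w\|\,du<\infty$ and $\int w\,du=0$. Then the vectors $\lambda\sum_{i=1}^nw(u_i)$, with $\lambda>0$, $n\ge1$ and $u_i\in U$, are dense in the closed linear span of $w(U)$.*

#### A.1.2. Lemma A.2

*Let Assumptions 2.1 and 2.3 hold, let $Q\subset I\times(0,\infty)$, and put $V(x,b)=\hat f_b^{(1)}(x)$. Suppose that $V\in\mathcal O_1(Q)$, or that $p$ is the left boundary of $I$ and $V\in\mathcal O_2(Q)$. Then $N(\hat f_b)$ is not nonincreasing on $[b_1,b_2]$.*

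#### A.1.3. Proof of Lemma A.1

Points may be repeated, so the closure $\mathcal C$ of these vectors is the closed convex cone generated by $w(U)$. Suppose that some $e$ in the closed span lies outside $\mathcal C$. The Hahn–Banach theorem gives a continuous linear functional $\ell$ with $\ell\ge0$ on $\mathcal C$ and $\ell(e)<0$. The function $\ell(w(u))$ is continuous and nonnegative and has integral zero, so it vanishes. Hence $\ell(e)=0$, a contradiction. ■

#### A.1.4. Proof of Lemma A.2

In the first case, let $b_*$ be the largest $b\in[b_1,b_2]$ with $V(\cdot,b)\ge0$ on $[p,q]$. Then $b_*<b_2$. Choose points as in (3) for $m=N(\hat f_{b_*})<\infty$. None of the $y_j$ lies in $[p,q]$. Add $p$ and $q$ to the list and delete any point strictly between them. The signs of $V(\cdot,b_*)$ along the new list still pass from $+$ to $-$ at least $m$ times, and $p,q$ are adjacent entries with sign $+$.

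For $b$ slightly above $b_*$, all these signs persist and $V(\cdot,b)$ is negative at some point of $(p,q)$. Inserting that point gives $N(\hat f_b)\ge m+1$.

In the second case, let $b_*$ be the largest $b\in[b_1,b_2]$ with $V(\cdot,b)\le0$ on $[p,q]$. The points in (3) for $m=N(\hat f_{b_*})$ all lie to the right of $q$, because the first of them has sign $+$. For $b$ slightly above $b_*$ their signs persist. They are now preceded by a point of $[p,q)$ with sign $+$ and by $q$ with sign $-$. Again $N(\hat f_b)\ge m+1$. ■

### A.2. Proof of Theorem 2.1

Clearly (i) implies (ii).

#### A.2.1. Proof that (ii) implies (iii)

We first note that, under (ii),

> (∗) no combination $V$ of the functions $W(\cdot,\cdot;u)$ belongs to $\mathcal O_1(Q)$, or to $\mathcal O_2(Q)$ when $p$ is the left boundary.

Otherwise Lemma A.1, with $E=C(Q)$ and $w(u)=W(\cdot,\cdot;u)$, gives a sample whose KDDE lies in the same open set. By continuity, so does the KDDE of every nearby sample. Lemma A.2 then contradicts (ii).

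*Interior points.* Fix $x_0\in I^\circ$ and $b_0>0$. Suppose that (4) does not hold at $(x_0,b_0)$ with any $\alpha\ge0$, $\beta$ and $\gamma$. By Assumption 2.2, either the four functions $W,\partial_xW,\partial_x^2W,\partial_bW$ of $u$ are linearly independent there, or (4) holds with $\alpha<0$. In both cases some combination $V$ satisfies

$$V=\partial_xV=0,\qquad \partial_x^2V>0>\partial_bV\qquad\text{at }(x_0,b_0).\tag{A1}$$

The two inequalities hold in a neighbourhood. For small $\delta$, the function $V(\cdot,b_0)$ is thus nonnegative on $[x_0-\delta,x_0+\delta]$ and positive at both ends. Since $V$ is strictly decreasing in $b$, it belongs to $\mathcal O_1(Q)$ for $Q=[x_0-\delta,x_0+\delta]\times[b_0-\eta,b_0+\eta]$ and small $\eta$. This contradicts (∗).

*Continuity.* Near any point of $I\times(0,\infty)$, Assumption 2.2 provides $u_1,u_2,u_3$ for which (4) is a nonsingular linear system in $(\alpha,\beta,\gamma)$. By Cramer's rule, the coefficients are continuous and extend continuously to the boundaries. Equation (4) and the inequality $\alpha\ge0$ extend with them.

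*Boundaries.* Let $x_0$ be a left boundary, and suppose that $\alpha>0$ or $\beta<0$ at $(x_0,b_0)$. By Assumption 2.2, we may choose a combination with $V=0$, $\partial_xV=-1$ and any value of $\partial_x^2V$ at that point. Since $\partial_bV=\alpha\,\partial_x^2V-\beta$ there, we can arrange that $\partial_bV>0$. Then $\partial_xV<0<\partial_bV$ nearby, so $V\in\mathcal O_2(Q)$ for $Q=[x_0,x_0+\delta]\times[b_0-\eta,b_0+\eta]$, with $\delta$ and then $\eta$ small. This contradicts (∗). A right boundary is handled by reflecting $I$, which preserves the number of peaks.

#### A.2.2. Proof that (iii) implies (i)

Fix a sample and $b_1<b_2$. The function $V(x,b)=\hat f_b^{(1)}(x)$ solves (4). Let $z_1<\dots<z_{2m}$ be points at which $V(\cdot,b_2)$ has signs $+,-,\dots,+,-$.

Choose $[p,q]\subseteq I$ containing these points and every boundary of $I$, and put $Q=[p,q]\times[b_1,b_2]$. By Assumption 2.3, we may arrange that $V$ has no zero on a vertical side of $Q$ that faces an open end. Let $\Omega_j$ be the connected component of $\{V\ne0\}\cap Q$ that contains $(z_j,b_2)$. It is relatively open and path-connected.

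We claim that $\Omega_j$ meets the bottom. If not, it does not meet a side facing an open end either, because it would then contain that whole side. Take $\lambda>\max_Q\gamma$ and put $H=e^{-\lambda b}|V|$. Since $H=0$ on $\overline\Omega_j\setminus\Omega_j$, it attains a positive maximum over $\overline\Omega_j$ at a point of $\Omega_j$.

At that point $\partial_bH\ge0$. Moreover, $\alpha\,\partial_x^2H+\beta\,\partial_xH\le0$. For $p<x<q$ this follows from $\alpha\ge0$, and at a boundary it follows from (5). But (4) gives

$$\partial_bH=\alpha\,\partial_x^2H+\beta\,\partial_xH+(\gamma-\lambda)H<0,$$

a contradiction.

Hence a path in $\Omega_j$ joins $(z_j,b_2)$ to some $(z_j',b_1)$. Consecutive paths are disjoint, because $V$ has opposite signs on them. Disjoint paths from the top to the bottom of a rectangle preserve order, so $z_1'<\dots<z_{2m}'$. Therefore $N(\hat f_{b_1})\ge m$, and so $N(\hat f_{b_1})\ge N(\hat f_{b_2})$. ■

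### A.3. Proof of Theorem 3.1

#### A.3.1. Proof of (i)

Write $L=W/K$. Put $z=\log u$ for $K_G$ and $z=\log\{u/(1-u)\}$ for $K_B$. Then $L$ has exact degree one in $z$, and the right-hand side of (4), divided by $K$, is a polynomial in $z$.

On the other hand, $\partial_bW/K=\partial_bL+L\,\partial_b\log K$. This is a polynomial in $z$ plus $b^{-2}Le^z$ for $K_G$, and a polynomial plus $b^{-2}L\log(1+e^z)$ for $K_B$. Each additional term is not identically zero and tends to zero as $z\to-\infty$, so it is not a polynomial. Thus (4) fails at every $(x,b)$.

#### A.3.2. Proof of (ii)

Let $E=(C^1[0,1])^J$ and $w(u)=(W_B(\cdot,b_j;u))_{j\le J}$. We show that $w$ has dense span. Let $(\ell_1,\dots,\ell_J)$ be a continuous functional that annihilates every $w(u)$. With $r_j=1/b_j$ and $z$ as above,

$$K_B(x,b_j;u)=C_j(x)e^{r_jxz}(1+e^z)^{-r_j},$$

where $C_j$ is smooth and positive on $[0,1]$. Hence, for real $z$,

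$$\sum_{j=1}^JE_j(z)(1+e^z)^{-r_j}=0,\qquad E_j(z):=\ell_j\big[\partial_x\{C_j(x)e^{r_jxz}\}\big].$$

Each $E_j$ extends to an entire function. Continuing this identity analytically $k$ times around $z=i\pi$ multiplies its $j$th term by $e^{-2\pi ikr_j}$. The numbers $e^{-2\pi ir_j}$ are distinct, so the equations for $k=0,\dots,J-1$ form a nonsingular Vandermonde system. Thus every $E_j$ vanishes identically.

Differentiating at $z=0$ shows that $\ell_j[(C_jP)']=0$ for every polynomial $P$. The functions $C_jP$ are dense in $C^2[0,1]$, so $\ell_j=0$. The span of $w$ is therefore dense.

By Lemma A.1, one sample and one $\lambda>0$ make $\lambda\hat f^{(1)}_{b_j}$ arbitrarily close in $C^1[0,1]$ to $\cos(2\pi N_jx)$ for all $j$. This cosine has only simple zeros, none of them at an endpoint, and it passes from $+$ to $-$ exactly $N_j$ times. These properties persist under small $C^1$ perturbations.

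#### A.3.3. Proof of (iii)

By (i) and the argument at (A1), there is a rectangle $Q\subset(0,\infty)^2$ such that $\mathcal O_1(Q)$ contains a combination of the functions $W_G(\cdot,\cdot;v)$. For $(s,t)\in Q$ and small $\epsilon>0$, put

$$w_\epsilon(s,t;v)=\epsilon^2W(\epsilon s,\epsilon t;\epsilon v),$$

with $w_\epsilon=0$ when $\epsilon v\notin I^\circ$. We claim that $w_\epsilon\to W_G$ pointwise, and that $w_\epsilon$ and its $(s,t)$-derivatives up to order two are bounded by $Ce^{-cv}$ for some $c>0$.

For $K_G$ we have $w_\epsilon=W_G$, and the bound holds because $s/t$ is bounded away from zero on $Q$. For $K_B$, the function $w_\epsilon$ is the $s$-derivative of the density in $v\in(0,1/\epsilon)$ proportional to

$$v^{s/t}\exp\{-(1-\epsilon s)y/t\},\qquad y=-\epsilon^{-1}\log(1-\epsilon v).$$

Here $y\ge v$, and $y\to v$ as $\epsilon\to0$. Each $(s,t)$-derivative of this expression is the expression itself times a polynomial in $(\log v,y)$ with bounded coefficients. It is therefore bounded by $Ce^{-cv}$, and it converges to the corresponding derivative of $v^{s/t}e^{-v/t}$. Dominated convergence handles the normalising constant, and the claim follows.

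Fix an integer $M$ and exponents $1/(1+2\varsigma)<a_1<\dots<a_M<1$. Put $\epsilon_j=n^{-a_j}$ and

$$Z_{nj}(s,t)=\{n\epsilon_jf(0)\}^{-1/2}\sum_{i=1}^nw_{\epsilon_j}(s,t;X_i/\epsilon_j).$$

This is a positive multiple of $\hat f^{(1)}_{\epsilon_jt}(\epsilon_js)$. It has the following properties.

- Since $\int w_\epsilon\,dv=0$, the means of $Z_{nj}$ and of its derivatives up to order two are $O(n^{1/2}\epsilon_j^{1/2+\varsigma})=o(1)$, uniformly on $Q$.
- The covariance function of $Z_{nj}$ converges to $\int W_G(s,t;v)W_G(s',t';v)\,dv$.
- For $j<k$, the covariances between $Z_{nj}$ and $Z_{nk}$ are $O\{(\epsilon_k/\epsilon_j)^{1/2}\}=o(1)$.
- All summands are uniformly $O\{(n\epsilon_M)^{-1/2}\}=o(1)$, so Lindeberg's condition holds.
- $E\|Z_{nj}\|^2_{H^2(Q)}=O(1)$, and the Sobolev space $H^2(Q)$ embeds compactly in $C(Q)$.

Consequently $(Z_{n1},\dots,Z_{nM})$ converges weakly in $C(Q)^M$ to $M$ independent copies of a centred Gaussian element $Z$ with the covariance above.

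The support of a centred Gaussian element of a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008, Lemma 5.1). Here that space is $\{\int W_G(\cdot,\cdot;v)\phi(v)\,dv:\phi\in L^2\}$. Its closure contains every $W_G(\cdot,\cdot;v)$, and hence every combination of them. Thus $\pi_0:=P\{Z\in\mathcal O_1(Q)\}>0$.

By the portmanteau theorem and Lemma A.2, the probability that $N(\hat f_b)$ is nonincreasing has upper limit at most $(1-\pi_0)^M$. Since $M$ is arbitrary, the result follows. ■

### A.4. Proof of Theorem 3.2

#### A.4.1. The kernels $K_\nu$ have the stated properties

It suffices to take $\sigma=1$. Write

$$K_\nu=b^{-\nu}u^{\nu-1}e^{-(x+u)/b}S_\nu(xu/b^2),\qquad S_\nu(y)=\sum_{k\ge0}\frac{y^k}{k!\,\Gamma(k+\nu)}.$$

We have $S_\nu'=S_{\nu+1}$ and $S_\nu(y)\le Ce^{3\sqrt y}$. This gives Assumption 2.1, with dominating functions that have all moments.

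The ratio of the $k$th coefficients of $S_{\nu+1}$ and $S_\nu$ tends to zero, so $S_{\nu+1}(y)/S_\nu(y)\to0$ as $y\to\infty$. Hence $b\,\partial_x\log K_\nu\to-1$ as $x\to\infty$, locally uniformly in $b$. Together with analyticity in $x$, this gives Assumption 2.3.

Summing in (6) yields

$$\int_0^\infty e^{-\lambda u}K_\nu(x,b;u)\,du=(1+b\lambda)^{-\nu}\exp\Big(-\frac{x\lambda}{1+b\lambda}\Big).\tag{A2}$$

The $j$th cumulant is therefore $j!\,xb^{j-1}+(j-1)!\,\nu b^j$. Assumption 3.1 follows, and with it Assumption 2.2. Scale equivariance is evident.

Differentiating (A2) shows that $\partial_bK_\nu=x\,\partial_x^2K_\nu+\nu\,\partial_xK_\nu$. Thus (4) and (5) hold with $(\alpha,\beta,\gamma)=(x,\nu+1,0)$, and $K_\nu$ is causal.

Finally, with $v=u/b$,

$$\int_0^\infty K_\nu(x,b;u)\,dx=e^{-v}\sum_{k\ge0}\frac{v^{k+\nu-1}}{\Gamma(k+\nu)}.$$

This equals one if $\nu=1$. Otherwise it tends to $0$ or $\infty$ as $v\to0$.

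#### A.4.2. There are no other kernels

Let $K$ be causal and scale-equivariant, and let it satisfy the assumptions.

*Step 1: the coefficients.* Integrating (4) against $u^j$ gives

$$\partial_b\partial_xm_j=\alpha\,\partial_x^3m_j+\beta\,\partial_x^2m_j+\gamma\,\partial_xm_j,\qquad j=1,2,3.$$

By equivariance, $m_j$ is a homogeneous polynomial of degree $j$ in $(x,b)$, and its coefficient of $x^j$ is nonzero. The cases $j=1,2,3$ show in turn that $\gamma=0$, that $\beta$ is constant, and that $\alpha$ is a linear form in $(x,b)$. By Theorem 2.1, $\alpha=\sigma x$ with $\sigma\ge0$, and $\beta\ge0$.

*Step 2: the Mellin transform.* For purely imaginary $z\ne0$, let $P_z(s)=\int u^zK(s,1;u)\,du$. Equivariance gives $\int u^zK(x,b;u)\,du=b^zP_z(x/b)$. Taking $x=1$ and $b=1/s$ in Assumption 3.1, we obtain

$$P_z(s)=s^z+o(1)\quad\text{as }s\to\infty.\tag{A3}$$

By (4), the function $Y=P_z'\in C^2(\mathbb R_+)$ satisfies

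$$\sigma sY''+(\beta+s)Y'+(1-z)Y=0.\tag{A4}$$

We shall twice use the fact that $As^z+A'\to0$ forces $A=A'=0$.

If $\sigma=0$, then $P_z(s)=A(s+\beta)^z+A'$ for $s>0$, and (A3) gives $P_z(s)=(s+\beta)^z$. This is the Mellin transform of a point mass, which is impossible for a density. Hence $\sigma>0$. Replacing $K(x,b;u)$ by $K(x,b/\sigma;u)$, we may assume that $\sigma=1$. Put $\nu=\beta-1\ge-1$.

*Step 3: solving (A4).* The Wronskian of two solutions in $C^2(\mathbb R_+)$ is a multiple of $s^{-\nu-1}e^{-s}$. It vanishes at zero, because both solutions satisfy $(\nu+1)Y'(0)+(1-z)Y(0)=0$. Since $\nu+1\ge0$, it vanishes identically, and the solutions are linearly dependent.

Now define

$$R_z(s)=e^{-s}\sum_{k\ge0}\frac{r_ks^k}{k!},\qquad r_k=\frac{\Gamma(k+\nu+z)}{\Gamma(k+\nu)},$$

where $1/\Gamma=0$ at the poles of $\Gamma$. Then $R_z'(s)=e^{-s}\sum_k d_ks^k/k!$ with

$$d_k=r_{k+1}-r_k=\frac{z\,\Gamma(k+\nu+z)}{\Gamma(k+\nu+1)}.$$

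For a series of this form, (A4) is equivalent to $(k+\nu+1)d_{k+1}=(k+\nu+z)d_k$, which holds.

Also $r_k=k^z+o(1)$, so the law of large numbers for the Poisson distribution gives $R_z(s)=s^z+o(1)$. In particular $R_z'\not\equiv0$, and hence $P_z=AR_z+A'$. By (A3), $P_z=R_z$.

*Step 4: the range of $\nu$.* We now have $P_z(0)=\Gamma(\nu+z)/\Gamma(\nu)$. If $\nu\in\{-1,0\}$, this vanishes for all $z\ne0$, whereas $P_z(0)\to1$ as $z\to0$. If $-1<\nu<0$, then

$$P_z(0)=\frac{\Gamma(\nu+1+z)}{\Gamma(\nu+1)}\cdot\frac{\nu}{\nu+z}.$$

This is the Mellin transform of the product of a gamma variable and an independent variable with density $|\nu|y^{\nu-1}$ on $(1,\infty)$. The product has infinite mean, contrary to Assumption 3.1.

Therefore $\nu>0$. In that case $R_z(s)$ is the Mellin transform of $K_\nu(s,1;\cdot)$. Uniqueness of characteristic functions, continuity in $u$ and equivariance give $K=K_\nu$. ■

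### A.5. Proof of Proposition 3.1

We work with $K_\nu(x,b;\cdot)$ and replace $b$ by $b/2$ at the end.

*Bias.* By (A2), $W_\nu=-\partial_uK_{\nu+1}$. Integration by parts gives $E\{\hat f_b^{(1)}(x)\}=E\{f^{(1)}(\xi)\}$, where $\xi$ has density $K_{\nu+1}(x,b;\cdot)$. From the cumulants,

$$E(\xi-x)=(\nu+1)b,\qquad E(\xi-x)^2=2bx+O(b^2),\qquad E(\xi-x)^4=O(b^2).$$

A Taylor expansion of $f^{(1)}$ gives the bias $b\{(\nu+1)f^{(2)}(x)+xf^{(3)}(x)\}+o(b)$. The remainder is controlled by the Cauchy–Schwarz inequality and the boundedness and continuity of $f^{(3)}$.

*Variance.* Extend $W_\nu$ and $f$ by zero to negative $u$, and put $h_b(y)=bW_\nu(x,b;x+\sqrt b\,y)$. By (A2), the Fourier transform of $h_b$ is

$$it(1-i\sqrt b\,t)^{-\nu-1}\exp\{-xt^2/(1-i\sqrt b\,t)\}.$$

Its squared modulus is at most $t^2e^{-xt^2}$ for $bt^2\le1$. Since $\nu>1/2$, the integral of the squared modulus over $bt^2>1$ is $O(b^{-3/2}e^{-x/b})$. The transform therefore converges in $L^2$ to $ite^{-xt^2}$.

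By Plancherel's theorem, $h_b$ converges in $L^2$ to a function with squared norm $\{4\sqrt\pi(2x)^{3/2}\}^{-1}$. Since $f$ is bounded and continuous at $x$,

$$n\,\mathrm{Var}\{\hat f_b^{(1)}(x)\}=b^{-3/2}\int h_b^2(y)f(x+\sqrt b\,y)\,dy+O(1)=\frac{f(x)+o(1)}{4\sqrt\pi(2bx)^{3/2}}.\qquad■$$

### A.6. Proof of Theorem 3.3

On compact subsets of the complex plane, $|\phi_j|$ grows at most exponentially in $j$. Hence $K_{WF}$ is smooth in all its arguments and entire in $x$, which gives Assumptions 2.1 and 2.3. It is nonnegative and reciprocal, and $T_b\phi_j=e^{-j(j+1)b}\phi_j$. This gives Assumptions 3.1 and 2.2. For any smooth $g$,

$$(\mathcal Lg)'=x(1-x)g'''+2(1-2x)g''-2g'.\tag{A5}$$

Since $\partial_bK_{WF}=\mathcal LK_{WF}$, conditions (4) and (5) hold. Thus $K_{WF}$ is causal, and so is every kernel of the form (7).

Conversely, let $K$ be causal and reciprocal. The operator $T_b$ is symmetric and preserves the degree of polynomials of degree at most three. Hence $T_b\phi_j=\lambda_j(b)\phi_j$ for $j\le3$, with $\lambda_j\neq0$. Each $\lambda_j$ is continuously differentiable and tends to one as $b\to0$, so it is positive. Integrating (4) against $\phi_j(u)$ gives

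$$\alpha\phi_j'''+\beta\phi_j''+\gamma\phi_j'=(\lambda_j'/\lambda_j)\,\phi_j',\qquad j=1,2,3.$$

Write $q=x(1-x)$. The functions $\phi_1',\phi_2',\phi_3'$ are proportional to $1$, $1-2x$ and $1-5q$. The first two equations show that $\gamma=\gamma(b)$ and $\beta=\kappa(b)(1-2x)$. The third shows that $\alpha$ has degree at most two in $x$, so $\alpha=\sigma(b)q$ with $\sigma\ge0$, by Theorem 2.1. It also requires $10\sigma q-5\kappa(1-4q)$ to be a multiple of $1-5q$, which forces $\kappa=2\sigma$.

It follows that $\lambda_1'/\lambda_1=\gamma$ and $\lambda_2'/\lambda_2=\gamma-4\sigma$. Put $\tau=\frac14\log(\lambda_1/\lambda_2)$ and $\rho=\lambda_1e^{2\tau}$. Then

$$\tau'=\sigma\ge0,\qquad \rho'/\rho=\gamma+2\sigma,\qquad \tau(0+)=0,\qquad \rho(0+)=1.$$

By (4) and (A5), the function $\partial_bK-\sigma\mathcal LK-(\gamma+2\sigma)K$ does not depend on $x$. For $j\ge1$, the coefficient $k_j(b,u)=\int_0^1K(x,b;u)\phi_j(x)\,dx$ therefore satisfies

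$$\partial_bk_j=\{\gamma+2\sigma-j(j+1)\sigma\}k_j.$$

By reciprocity, $k_0=1$ and $k_j(b,u)=T_b\phi_j(u)\to\phi_j(u)$ as $b\to0$. Hence $k_j=\rho\,e^{-j(j+1)\tau}\phi_j(u)$ for $j\ge1$.

Finally, $k_j(b,1/2)\to0$ as $j\to\infty$ by Bessel's inequality, whereas $|\phi_{2j}(1/2)|\to2/\sqrt\pi$. Thus $\tau(b)>0$, and summing the Legendre series gives (7). ■

### A.7. Proof of Theorem 4.1

Call a sample *good* if its number of local maxima is finite and nonincreasing in $b$. Suppose, contrary to the theorem, that good samples are dense in $D^n$ for every $n$. Write $\nabla$ for the gradient in $x$, and $\partial_v=v\cdot\nabla$.

Fix a closed ball $U\subset D$ with centre $x_0$. For multi-indices with $1\le|\mu|,|\mu'|\le3$, the matrix $(\partial^{\mu'}x^\mu)$ is triangular with a constant nonzero diagonal. Apply the convergence condition to test functions that equal $u^\mu$ near $U$. This gives $b_0>0$ such that the functions $\partial^\mu K(x,b;\cdot)$, $1\le|\mu|\le3$, are linearly independent for all $x\in U$ and $b<b_0$. At any such point, the $x$-derivatives of orders one to three of a combination of kernels can be prescribed freely.

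*Step 1: a sign condition.* Let $F$ be a combination of the functions $K(\cdot,\cdot;u)$, and let $v\ne0$. Suppose that at $(x_1,b_1)$ we have $\nabla F=\nabla\partial_vF=0$, and that $\nabla^2F$ is negative definite on $v^\perp$. We claim that

$$\partial_v^3F\cdot\partial_b\partial_vF\ge0\quad\text{at }(x_1,b_1).\tag{A6}$$

If not, we may rescale $v$ and change its sign so that $|v|=1$ and $\partial_v^3F>0>\partial_b\partial_vF$. Write $x=x_1+tv+y$ with $y\perp v$. Choose a cylinder $|y|\le r$, $|t|\le\delta$, $|b-b_1|\le\eta$ on which $\nabla_y^2F$ is negative definite, and on which $y\cdot\nabla_yF<0$ whenever $|y|=r$.

For each $(t,b)$, the function $F(t,\cdot,b)$ has a unique critical point $y(t,b)$ in $|y|\le r$. This point is interior and is the maximiser. Put

$$V(t,b)=\partial_t\max_{|y|\le r}F(t,y,b)=(\partial_tF)(t,y(t,b),b).$$

At $(0,b_1)$ we have $\nabla_y\partial_tF=0$, and hence $\partial_ty=0$. The chain rule then gives

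$$V=\partial_tV=0,\qquad \partial_t^2V=\partial_v^3F,\qquad \partial_bV=\partial_b\partial_vF$$

at that point. As at (A1), we can shrink $\delta$ and $\eta$ so that $V\in\mathcal O_1(Q)$ for $Q=[-\delta,\delta]\times[b_1-\eta,b_1+\eta]$.

The two conditions on the cylinder, and the condition $V\in\mathcal O_1(Q)$, persist under small $C^1$ perturbations of $\nabla F$ and under positive scaling. By Lemma A.1 with $w(u)=\nabla K(\cdot,\cdot;u)$, they hold with $\hat f_b$ in place of $F$ for an open set of samples. They therefore hold for a good sample, which we now fix.

Let $b_*$ be the largest $b\in[b_1-\eta,b_1+\eta]$ with $V(\cdot,b)\ge0$ on $[-\delta,\delta]$. The local maxima of $\hat f_{b_*}$ are finite in number, so each of them is strict. None lies in the closed cylinder $|y|\le r$, $|t|\le\delta$. Indeed, it would lie on the curve $y=y(t,b_*)$ at a point with $|t|<\delta$, and $\hat f_{b_*}$ is nondecreasing along that curve.

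For $b$ slightly above $b_*$, each of these strict maxima gives rise to a nearby local maximum outside the cylinder. In addition, $V(\cdot,b)$ passes from $+$ to $-$, which produces a local maximum inside the cylinder. The count has increased, so the sample is not good. This proves (A6).

*Step 2: the diffusion term vanishes.* Fix $x\in U^\circ$, $b<b_0$ and $v\ne0$. Let $\mathcal F$ be the space of combinations with $\nabla F=\nabla\partial_vF=0$ at $(x,b)$. Choose $F_0\in\mathcal F$ with $\partial_v^3F_0=0$ and with Hessian negative definite on $v^\perp$. Choose $F_1\in\mathcal F$ with $\partial_v^3F_1=1$.

Let $F\in\mathcal F$ satisfy $\partial_v^3F=0$. For large $M$, apply (A6) to $F+MF_0\pm\epsilon F_1$ and let $\epsilon\to0$. This gives $\partial_b\partial_v(F+MF_0)=0$ for all large $M$, and so $\partial_b\partial_vF=0$.

A linear functional that vanishes on the common null space of finitely many others is a linear combination of them. Hence, for all $u$,

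$$\partial_b\partial_vK=\alpha(v)\,\partial_v^3K+\beta(v)\cdot\nabla\partial_vK+\gamma(v)\cdot\nabla K,$$

with $\alpha(v)\in\mathbb R$ and $\beta(v),\gamma(v)\in\mathbb R^d$.

The left-hand side is linear in $v$. By the linear independence of the $\partial^\mu K$, the polynomials $\alpha(v)(v\cdot\xi)^3$ and $\{\beta(v)\cdot\xi\}(v\cdot\xi)$ in $\xi\in\mathbb R^d$ also depend linearly on $v$. Let $e_1,\dots,e_d$ be the coordinate vectors and let $k\ge2$. The identity

$$\alpha(e_1+e_k)(\xi_1+\xi_k)^3=\alpha(e_1)\xi_1^3+\alpha(e_k)\xi_k^3$$

forces $\alpha(e_1)=\alpha(e_k)=0$. Taking $v=e_1\pm e_k$ in the quadratic polynomial shows that $\{\beta(e_1)-\beta(e_k)\}\cdot\xi$ vanishes on both hyperplanes $\xi_1\pm\xi_k=0$. Thus $\beta(e_1)=\beta(e_k)$. Consequently, on $U^\circ\times(0,b_0)$,

$$\partial_b\nabla K=(\nabla^2K)\beta+A\nabla K\tag{A7}$$

for a vector $\beta(x,b)$ and a matrix $A(x,b)$. Both are continuous, again by linear independence.

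*Step 3: a contradiction.* Take $\psi\in C_c^\infty(D)$ equal to $|u-x_0|^2$ near $U$. For all $b$ up to some $b_1<b_0$, the function $T_b\psi$ has a positive definite Hessian on $U$ and a unique critical point $x(b)\in U^\circ$. This point is continuously differentiable in $b$, and $x(b)\to x_0$ as $b\to0$.

Differentiating $\nabla T_b\psi(x(b))=0$ and using (A7) gives $x'(b)=-\beta(x(b),b)$. Therefore $Y(b,u)=\nabla K(x(b),b;u)$ solves the linear equation $\partial_bY=A(x(b),b)Y$. It follows that $Y(b,u)=\Lambda(b)Y(b_1,u)$ for a matrix $\Lambda(b)$ that does not depend on $u$.

Suppose that $\phi\in C_c^\infty(D)$ satisfies $\int Y(b_1,u)\phi(u)\,du=0$. Then $\nabla T_b\phi(x(b))=0$ for all $b\le b_1$, and letting $b\to0$ gives $\nabla\phi(x_0)=0$. The functional $\phi\mapsto\partial_{e_1}\phi(x_0)$ is thus a linear combination of the $d$ components of $\phi\mapsto\int Y(b_1,u)\phi(u)\,du$. Each component is bounded by $C\sup|\phi|$, because $Y(b_1,\cdot)$ is integrable. The derivative at $x_0$ admits no such bound. This contradiction completes the proof. ■
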